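# Exact Minimax Limits for Evaluating and Learning Always-Survivor Regimes over Many Decision Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Lu and Yang (2025) identify the always-survivor value of a dynamic treatment regime and ask whether its estimation can scale with the number $K$ of decision points. We determine the limit. If patients are randomized independently, uniformly consistent evaluation takes $2^{(1-o(1))K}$ patients, even under the best design. We compute the exact limiting minimax risk and regret, which form a staircase of Chebyshev constants. Correlating assignments in advance lowers the threshold to $2^{K/2}$, and no further. Replaying each survivor's treatment sequence on new patients gives error of order $n^{-1/2}$ for every $K$.

## 1 Introduction

A dynamic treatment regime chooses each treatment from the patient's history. Evaluating a regime over many stages is usually hard because few patients in the data follow it. That difficulty disappears if the regime can be run. The mean of $n$ bounded outcomes then has error of order $n^{-1/2}$, however many decisions are made.

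When patients may die before the outcome is measured, a natural target is the mean outcome among those who would survive under every treatment sequence (Frangakis and Rubin, 2002). Park, Lu and Yang (2025) identify this always-survivor value and give a multiply robust, root-$n$ estimator for two stages. They state an extension to $K$ stages and note that the nuisance models become hard to fit as $K$ grows. They suggest pessimism or minimax learning as possible remedies.

We show that their identifying assumptions alone admit no such remedy, even when the investigator may run the regime itself. A dynamic regime gives different patients different treatment sequences, and each sequence has its own unknown survival probability. Correcting for death requires several patients to receive the same sequence, which independent randomization rarely arranges. A design that arranges it deliberately removes the dependence on $K$.

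**Contributions** Let $w$ be a lower bound on survival without treatment, and let $n\approx2^{\alpha K}$.

1. For independently randomized patients and $(J-1)/J<\alpha<J/(J+1)$, the minimax risk converges to $1/T_J\big(\frac{1+w}{1-w}\big)$, where $T_J$ is the Chebyshev polynomial of degree $J$. The minimum is over designs as well as estimators (Section 4).
2. Arbitrary pre-specified designs have a single threshold, at $\alpha=1/2$. A replay design attains the optimal order $(nw)^{-1/2}$ for all $K$ (Section 4).
3. We find the exact limiting minimax regret against any fixed number of candidate regimes. The lower bound applies to every learner, including pessimistic ones (Section 5).
4. When the regime's decisions are independent fair coins, monotonicity lowers the required sample size to exponential in $\sqrt K$, up to a logarithmic factor in the exponent (Section 6).

Proofs are in the Appendix.

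## 2 Background and related work

**Notation** At stage $k=1,\dots,K$ we observe covariates $X_k$, assign $A_k\in\{0,1\}$, and observe the survival indicator $S_k$. The outcome $Y\in[-1,1]$ is observed if $S_K=1$. The baseline covariate $X_1$ takes at most $d$ values, and later covariates lie in a Euclidean space. There is no censoring. These restrictions only strengthen our lower bounds.

Bars denote sequences, and $|\bar a|=\sum_ka_k$. A superscript $\bar a$ denotes a potential variable, which depends only on the treatments that precede it. We assume causal consistency. A regime $\pi$ is a sequence of deterministic maps from histories to treatments. It is *linear* if each map thresholds an affine function of the history.

**Principal stratification** We use $K$-stage forms of Assumptions 3–5 of Park et al. (2025), together with a bound on mortality.

**Assumption 1 (Monotonicity).** $S_k^{\bar a}$ is nonincreasing in $k$ and nondecreasing in $\bar a$.

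The always-survivors are therefore $\mathrm{AS}=\{S_K^{\mathbf 0}=1\}$. The target is $V(\pi)=\mathbb E[Y^\pi\mid \mathrm{AS}]$.

**Assumption 2.** For $k\ge2$, $S_k^{\bar a}$ is independent of $(X_2^{\bar a},\dots,X_k^{\bar a})$ given $X_1$ and $S_{k-1}^{\bar a}=1$.

**Assumption 3 (Principal ignorability).** Given $X_1$, the law of $\bar X^{\bar a}$ and the regression of $Y^{\bar a}$ on $\bar X^{\bar a}$ are the same in $\mathrm{AS}$ as in $\{S_K^{\bar a}=1\}$.

**Assumption 4.** $\mathbb P(\mathrm{AS}\mid X_1)\ge w$ for a known $w\in(0,1)$.

Let $\mathcal P$ be the set of laws satisfying these assumptions. Both $w$ and $d$ stay fixed as $K$ grows, so always-survivors never become rare. In all our lower bounds, the survival indicators are jointly independent of all potential covariates and outcomes. The bounds therefore do not depend on how Assumptions 2 and 3 are extended beyond two stages.

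**Designs** The $n$ patients are independent draws from $P\in\mathcal P$. A design assigns treatments using a random seed $R$, which is independent of the patients and known to the analyst. We consider three nested classes.

- In an *adaptive* design, a treatment may depend on $R$, the patient's history, and the records of earlier patients.
- In a *pre-specified* design, it depends only on $R$ and the patient's history.
- An *independent* design is pre-specified, $R=(R_1,\dots,R_n)$ has independent components, and patient $i$ uses only $R_i$.

Independent designs generate every i.i.d. data law satisfying sequential randomization, so they cover the setting of Park et al. We put no floor on propensity scores, since a fixed floor would itself make followers of $\pi$ exponentially rare.

For $\mathsf c\in\{\mathrm{ind},\mathrm{pre},\mathrm{ad}\}$, define
$$
\mathcal R^{\mathsf c}(n,K)=\sup_\pi\ \inf_{\text{design in }\mathsf c,\ \widehat V}\ \sup_{P\in\mathcal P}\ \mathbb E\,|\widehat V-V(\pi)| .
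$$
The design may be tailored to $\pi$, and estimators may be randomized.

**Earlier work** Multiply robust estimation for one decision is due to Jiang, Yang and Ding (2022) and Chu, Yang and Lu (2023). Huang and Jiang (2026) and Park, Lu and Yang (2026) study policies for principal strata under partial identification, also for one decision. Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds for off-policy evaluation under particular logging policies. Those difficulties vanish when the target policy is run.

The closest lower bounds concern many categories with unknown selection probabilities, a problem going back to Robins and Ritov (1997). Zeng et al. (2024) prove a squared-error lower bound of order $\{m/(n\log n)\}^2$ for $m\lesssim n\log n$ covariate categories. There, nature samples the categories. Here the categories are treatment sequences, which the investigator can assign, and survival is monotone across them. We optimize over designs and obtain exact constants.

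The duality between moment matching and polynomial approximation is standard (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2019). Related trade-offs between moment order and sample size appear in Raskhodnikova et al. (2009) and Kong and Valiant (2018).

## 3 Identification by treatment sequences

Define
$$
s_x(\bar a)=\mathbb P(S_K^{\bar a}=1\mid X_1=x),\quad \omega(x)=\mathbb P(X_1=x\mid\mathrm{AS}),\quad m(x)=\mathbb E[Y^\pi\mid X_1=x,\mathrm{AS}].
$$
Then $w\le s_x(\mathbf 0)\le s_x(\bar a)$ and $V(\pi)=\sum_x\omega(x)m(x)$. Let $\bar A^\pi$ be the sequence that $\pi$ gives an always-survivor, and put
$$
f_x(\bar a)=\mathbb P(\bar A^\pi=\bar a\mid x,\mathrm{AS}),\qquad v_x(\bar a)=\mathbb E[Y^\pi\mathbf 1\{\bar A^\pi=\bar a\}\mid x,\mathrm{AS}].
$$
Thus $|v_x|\le f_x$, $\sum_{\bar a}f_x(\bar a)=1$ and $\sum_{\bar a}v_x(\bar a)=m(x)$. The next lemma regroups the weighting formula of Park et al. by treatment sequence.

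**Lemma 1.** *For a patient with $X_1=x$ who follows $\pi$,*
$$
\mathbb P(S_K=1,\bar A=\bar a)=s_x(\bar a)f_x(\bar a),\qquad \mathbb E[Y\mathbf 1\{S_K=1,\bar A=\bar a\}]=s_x(\bar a)v_x(\bar a).
$$

The weights $\omega$ are easily estimated from untreated survivors. The difficulty is to estimate $1/s_x(\bar a)$ at the sequences that the regime happens to produce.

## 4 Minimax off-policy evaluation

Let $T_J(\cos\theta)=\cos J\theta$, and set
$$
\varepsilon_J=1\Big/T_J\Big(\frac{1+w}{1-w}\Big),\qquad J=1,2,\dots
$$
These constants decrease to zero. In Theorems 1, 2 and 4, $n,K\to\infty$ with $(\log_2n)/K\to\alpha$. We say that $\alpha$ is *on step $J$* if $(J-1)/J<\alpha<J/(J+1)$. We include $\alpha=0$ in step 1.

**Theorem 1.** *If $\alpha$ is on step $J$, then $\mathcal R^{\mathrm{ind}}(n,K)\to\varepsilon_J$. The lower bound holds for a linear regime, with constant $X_1$ and with later covariates known to be independent and uniform.*

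Since the risk is nonincreasing in $n$, it follows that for any $n,K\to\infty$,
$$
\mathcal R^{\mathrm{ind}}(n,K)\to0\quad\Longleftrightarrow\quad K\le(1+o(1))\log_2n .
$$
Known propensity scores and full coverage of the regime do not extend this range.

A shared seed helps, because it can send many patients to the same randomly chosen sequences.

**Theorem 2.** *If $\alpha<1/2$, then $\mathcal R^{\mathrm{pre}}(n,K)\to\varepsilon_1=\frac{1-w}{1+w}$. If $\alpha>1/2$, then $\mathcal R^{\mathrm{pre}}(n,K)\to0$.*

Adaptation helps much more. The **replay design** leaves the first $\lfloor n/2\rfloor$ patients untreated, to estimate $\omega$. Within each baseline level, the remaining patients pass through the following cycle.

1. Treat one patient according to $\pi$. If the patient dies, record the score $0$ and start a new cycle.
2. Otherwise, note the patient's sequence $\bar a$ and outcome $Y$. Give $\bar a$ to successive new patients until one survives.
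3. If this takes $G$ new patients, record the score $GY$.

The count $G$ is unbiased for $1/s_x(\bar a)$. This is inverse sampling (Haldane, 1945), used in online learning by Neu and Bartók (2013). Dangerous sequences need many replays but seldom trigger them, so a cycle uses exactly two patients on average.

**Theorem 3.** *For every $K$, $n\ge2$, $\pi$ and $P\in\mathcal P$, the replay design admits an estimator with*
$$
\mathbb E|\widehat V-V(\pi)|\le16\sqrt{\frac d{n\,\mathbb P(\mathrm{AS})}} .
$$
*Moreover, $\frac18\min\{1,(nw)^{-1/2}\}\le\mathcal R^{\mathrm{ad}}(n,K)\le16\sqrt{d/(nw)}$.*

Table 1: Limiting minimax risk when $w=1/2$.

| Design | $0\le\alpha<\frac12$ | $\frac12<\alpha<\frac23$ | $\frac23<\alpha<\frac34$ | $\frac34<\alpha<\frac45$ | $\alpha\ge1$ |
|---|---|---|---|---|---|
| Independent | $1/3$ | $1/17$ | $1/99$ | $1/577$ | $0$ |
| Pre-specified | $1/3$ | $0$ | $0$ | $0$ | $0$ |
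| Adaptive | $0$ | $0$ | $0$ | $0$ | $0$ |

## 5 Minimax off-policy learning

Fix $M\ge2$. Given $M$ candidate regimes, a learner may return any regime $\widehat\pi$, whether or not it is a candidate. Define
$$
\mathcal L^{\mathsf c}(n,K)=\sup_{\pi^1,\dots,\pi^M}\ \inf_{\text{design in }\mathsf c,\ \widehat\pi}\ \sup_{P\in\mathcal P}\ \mathbb E\Big[\max_jV(\pi^j)-V(\widehat\pi)\Big].
$$

**Theorem 4.**

*(i) If $\alpha$ is on step $J$, then $\mathcal L^{\mathrm{ind}}(n,K)\to2(1-1/M)\,\varepsilon_J$.*

*(ii) $\mathcal L^{\mathrm{pre}}(n,K)$ tends to $2(1-1/M)\,\varepsilon_1$ if $\alpha<1/2$, and to zero if $\alpha>1/2$.*

*(iii) $\mathcal L^{\mathrm{ad}}(n,K)=O(n^{-1/2})$, uniformly in $K$.*

*The lower bounds hold for linear candidates.*

Pessimism is designed to compete with regimes that the data cover well (Jin, Yang and Wang, 2021). Part (i) applies even to a trial that divides its patients equally among the candidates and an untreated arm. Under truncation by death, coverage alone cannot support a vanishing regret guarantee with subexponentially many patients.

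## 6 Examples

**A fixed total dose** The regime behind Theorem 1 treats at about half of the stages and lets a biomarker choose which ones. All its sequences have the same total dose, so monotonicity does not order them.

Take $w=1/2$. Suppose a random two thirds of these sequences have survival probability $1/2$ and outcome $+1$. The others have survival probability $1$ and outcome $-1$. The value is close to $1/3$. Reversing all outcomes makes it close to $-1/3$. In both cases a patient dies, scores $+1$ or scores $-1$ with probability $1/3$ each. The two cases are indistinguishable until some sequence is repeated. The proof of Theorem 1 hides the sign from any $J$ patients who share a sequence.

**Independent decisions** If the total dose varies freely, monotonicity carries real information. Consider the submodel in which $X_1$ is constant and $X_2,\dots,X_K$ are independent fair bits, unaffected by treatment and independent of the survival indicators. Let $\pi_1=0$ and $\pi_k=X_k$ for $k\ge2$.

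**Theorem 5.** *For this regime and submodel, let $K\to\infty$.*

*(i) If $n\le2^{\sqrt K/3}$, every pre-specified design and estimator eventually have worst-case risk at least $c\,\varepsilon_1$, where $c>0$ is an absolute constant.*

*(ii) If $\log n/(\sqrt K\log K)\to\infty$, some independent design and estimator have worst-case risk tending to zero.*

The lower bound uses the random monotone formulas of Talagrand (1996), as Belovs and Blais (2016) do in property testing. The upper bound uses the Fourier argument of Bshouty and Tamon (1996).

## 7 Discussions

**Scope** Our results do not conflict with fixed-$K$ asymptotic normality. They show that a uniform guarantee for large $K$ needs either a coordinated design or further structure, such as a model for how survival depends on the treatment sequence. The steps fall quickly when mortality is low, since $\varepsilon_J\sim2\{(1-w)/4\}^J$ as $w\to1$. We have not determined the limits at the breakpoints $\alpha=J/(J+1)$. Our upper bounds do not cover continuous baseline covariates or censoring.

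**Practical considerations** Replay need not wait for the first patient to finish. Enrol a leader and $b$ partners with the same baseline level, and let the partners copy the leader's treatments as they are assigned. This reveals $\min(G,b+1)$, whose mean is $\{1-(1-s)^{b+1}\}/s$ for $s=s_x(\bar a)$. By Lemma 1 the resulting bias is at most $(1-w)^{b+1}$, for any $K$. Partners receive sequences chosen for someone else, so the design is appropriate only when those sequences would be acceptable under randomization.

## A Appendix: Proofs of theoretical results

Constants $C$ and asymptotic terms may depend on $w,d,J,M$. They do not depend on the law or the regime. We write $(z)_j=z(z-1)\cdots(z-j+1)$. Theorems 1 and 2 need only $M=1$, but we allow general $M$ for use in Theorem 4.

### A.1 Proof of Lemma 1

Let $I_{\bar a}$ indicate that $\pi$ prescribes $a_k$ at every stage along the potential history under $\bar a$. This is a function of $\bar X^{\bar a}$. On $\mathrm{AS}$ it equals $\mathbf 1\{\bar A^\pi=\bar a\}$. A patient following $\pi$ survives with sequence $\bar a$ exactly when $S_K^{\bar a}=I_{\bar a}=1$. By Assumption 3, the means of $I_{\bar a}$ and $I_{\bar a}Y^{\bar a}$ given $X_1=x$ and $S_K^{\bar a}=1$ are $f_x(\bar a)$ and $v_x(\bar a)$. Multiplying by $s_x(\bar a)$ gives the result. ∎

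### A.2 Proof of Theorem 1

Both bounds use the polynomial
$$
Q(t)=\varepsilon_J\,T_J\Big(\frac{1+w-2t}{1-w}\Big).
$$
It satisfies $Q(0)=1$ and $|Q|\le\varepsilon_J$ on $[w,1]$.

#### Lower bound

**Lemma 2.** *For $\sigma=\pm1$ there is a law $\nu_\sigma$ of $(t,y)\in[w,1]\times\{\pm1\}$ such that the law of $t$ does not depend on $\sigma$, and*
$$
\mathbb E_{\nu_\sigma}[y\,p(t)]=\sigma\varepsilon_J\,p(0)\tag{1}
$$
*for every polynomial $p$ of degree at most $J$.*

*Proof.* Let $t_i=\frac{1+w}2-\frac{1-w}2\cos(i\pi/J)$ for $0\le i\le J$. These points increase, and $Q(t_i)=(-1)^i\varepsilon_J$. Lagrange interpolation gives $p(0)=\sum_i\ell_ip(t_i)$, where $\ell_i=\prod_{l\ne i}t_l/(t_l-t_i)$ has sign $(-1)^i$. Taking $p=Q$ shows that $\sum_i\varepsilon_J|\ell_i|=1$. Give the point $(t_i,\sigma(-1)^i)$ mass $\varepsilon_J|\ell_i|$. ∎

*The regimes.* Let $X_1$ be constant. Let $X_2,\dots,X_K$ be independent, uniform on $(0,1)$, and unaffected by treatment. Put $L=\lfloor(K-M)/2\rfloor$. At a stage $k\le M$, regime $\pi^j$ treats if and only if $k=j$. At a stage $k>M$, it treats if and only if
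$$
(K-k+1)X_k<L-\sum_{M<i<k}A_i .
$$
This regime is linear. It treats with probability equal to the number of remaining doses divided by the number of remaining stages, which is sequential sampling without replacement. Its sequence $A^j(\bar X)$ is therefore uniform on a set $\Sigma_j$ of size
$$
\Lambda=\binom{K-M}{L}=2^{K(1-o(1))}.
$$
The sets $\Sigma_j$ are disjoint. Every member of their union $\Sigma$ has $|\bar a|=L+1$.

*The laws.* Choose parameters $(t_{\bar a},y_{\bar a})\in[w,1]\times[-1,1]$ for $\bar a\in\Sigma$. Set
$$
s(\bar a)=\begin{cases}t_{\bar a},&\bar a\in\Sigma,\\1,&|\bar a|>L+1,\\ w,&\text{otherwise,}\end{cases}
\qquad
Y^{\bar a}=\begin{cases}y_{\bar a},&\bar a=A^j(\bar X)\text{ for some }j,\\-1,&\text{otherwise.}\end{cases}
$$
Nobody dies before stage $K$. Let $S_K^{\bar a}=\mathbf 1\{\xi\le s(\bar a)\}$, where $\xi$ is uniform and independent of $\bar X$. The function $s$ is monotone for every choice of parameters. Hence Assumptions 1–4 hold, and
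$$
V(\pi^j)=\Lambda^{-1}\sum_{\bar a\in\Sigma_j}y_{\bar a}.
$$

*The priors.* Fix an independent design. Let $\mathcal D$ consist of the seed and all covariates and treatments. Deaths and outcomes occur after a patient's last treatment, so the law of $\mathcal D$ does not depend on the parameters.

Let $\mu(\bar a)$ be the expected number of patients who receive $\bar a$. Call $\bar a\in\Sigma$ *crowded* if $\mu(\bar a)>nK/\Lambda$. Since $\sum\mu(\bar a)=n$, at most $\Lambda/K$ sequences are crowded. Give them the parameters $(1,0)$.

For $\sigma\in\{\pm1\}^M$, draw all other parameters independently, using $\nu_{\sigma_j}$ on $\Sigma_j$. Let $\mathbb P_\sigma$ be the resulting mixture law of the data. By (1) with $p=1$,
$$
\mathbb E_\sigma|V(\pi^j)-\sigma_j\varepsilon_J|\le K^{-1}+\Lambda^{-1/2}.\tag{2}
$$

*Indistinguishability.* Let $F$ be the event that some uncrowded sequence in $\Sigma$ is given to more than $J$ patients. This event is determined by $\mathcal D$. Patients receive independent sequences, so
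$$
\mathbb P(F)\le\sum_{\text{uncrowded }\bar a}\frac{\mu(\bar a)^{J+1}}{(J+1)!}\le n\Big(\frac{nK}{\Lambda}\Big)^J=2^{K\{(J+1)\alpha-J+o(1)\}}\to0 .
$$

Condition on $\mathcal D$ outside $F$. The remaining data are independent across sequences, and only uncrowded sequences in $\Sigma$ can involve $\sigma$. Consider one such sequence, given to $u\le J$ patients. A specified survival pattern with $z$ survivors has probability $\mathbb E\,p(t)$, where $p(t)=t^z(1-t)^{u-z}$. This does not depend on $\sigma$.

The outcomes either are determined by $\mathcal D$ and the pattern, or they reveal $y$. In the second case $z\ge1$, so $p(0)=0$. By (1), the joint probability of the pattern and $y=\pm1$ is
$$
\tfrac12\mathbb E\,p(t)\pm\tfrac12\mathbb E[y\,p(t)]=\tfrac12\mathbb E\,p(t),
$$
which again does not depend on $\sigma$. Therefore, uniformly over designs,
$$
\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma'})\le\mathbb P(F)\to0\qquad\text{for all }\sigma,\sigma'.\tag{3}
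$$

Take $M=1$. Every estimator satisfies $|\widehat V-\varepsilon_J|+|\widehat V+\varepsilon_J|\ge2\varepsilon_J$. By (2) and (3), its average risk under the two priors is at least $\varepsilon_J-o(1)$.

#### Upper bound

We construct estimators such that
$$
\mathbb E\big(|\widehat V_j-V(\pi^j)|-\beta\big)_+\to0,\qquad j=1,\dots,M,\tag{4}
$$
uniformly over laws and regimes, with $\beta=\varepsilon_J$.

*Reduction to one baseline level.* Allocate patients independently and uniformly to $2M+2$ groups. One group is untreated, and two groups follow each regime. In the last group, called the calibration group, each patient receives a sequence drawn in advance uniformly from $\{0,1\}^K$.

Let $\widehat\omega$ be the empirical law of $X_1$ among survivors in the untreated group, or any fixed law if there are none. Assumption 4 gives $\mathbb E\|\widehat\omega-\omega\|_1\to0$. For each regime we use $\widehat V=\sum_x\widehat\omega(x)\widehat m(x)$, with $\widehat m(x)$ clipped to $[-1,1]$. Then
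$$
|\widehat V-V|\le\|\widehat\omega-\omega\|_1+\sum_x\omega(x)|\widehat m(x)-m(x)|.\tag{5}
$$

Levels with $\mathbb P(X_1=x)<1/\log n$ have total $\omega$-weight at most $d/(w\log n)$. Put $N=\lfloor n/\{(4M+4)\log n\}\rfloor$. With probability tending to one, each remaining level has at least $N$ patients in every group. Use the first $N$, and set $\widehat m(x)=0$ if there are too few.

It thus suffices to treat one level with independent samples of size $N$, where $N\to\infty$ and $(\log_2N)/K\to\alpha$. We drop $x$ from the notation. Because of clipping, events of vanishing probability may be ignored.

If $J=1$, use $2/(1+w)$ times the sample mean of $S_KY$ under $\pi$. Its variance is at most $4/N$. By Lemma 1, its absolute bias is at most $\max_{s\in[w,1]}|2s/(1+w)-1|=\varepsilon_1$. Assume now that $J\ge2$.

*Frequent sequences.* Put $h=K^6$. Let $\mathcal H$ be the set of sequences with at least $h$ survivors in the first sample following $\pi$. For a prefix $\bar a_k$, let $N(\bar a_k)$ count the patients in this sample who reach stage $k$ and receive $\bar a_k$. Let $N^+(\bar a_k)$ count those who also survive stage $k$. Define
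$$
\widehat s(\bar a)=\prod_{k=1}^K\frac{N^+(\bar a_k)}{N(\bar a_k)},\qquad\bar a\in\mathcal H .
$$
On $\{S_{k-1}^{\bar a}=1\}$, whether the patient receives $\bar a_k$ is a function of $\bar X_k^{\bar a}$. By Assumption 2, replacing each count by its expectation therefore turns this product into $s(\bar a)$.

There are at most $2^{K+2}$ counts, each binomial. By Chernoff's bound, a count with mean at least $h/2$ has relative error above $K^{-2}$ with probability at most $2e^{-K^2/6}$. A count with smaller mean reaches $h$ with probability at most $e^{-h/6}$. So with probability tending to one, none of these deviations occurs. On that event,
$$
\frac{s(\bar a)}{\widehat s(\bar a)}=1+O(K^{-1})\ \text{ on }\mathcal H,\qquad s(\bar a)f(\bar a)\le\frac{2h}N\ \text{ off }\mathcal H.\tag{6}
$$
The first statement holds because all $2K$ counts along a sequence in $\mathcal H$ are at least $h$. The second holds because a survivor count with mean above $2h$ would be at least $h$.

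*Rare sequences.* Given weights $g(\bar a)$, put $\gamma=1/\widehat s$ on $\mathcal H$ and $\gamma=g$ elsewhere. From the second sample following $\pi$, form
$$
\widetilde m[g]=\frac1N\sum_{i:\,S_{iK}=1}Y_i\,\gamma(\bar A_i).
$$

**Lemma 3.** *Suppose that the $g(\bar a)$ are independent of each other and of the two samples following $\pi$. Suppose also that $|1-s(\bar a)\mathbb Eg(\bar a)|\le\beta$ and $\mathbb Eg(\bar a)^2\le\Gamma$, where $\Gamma\ge1$. Given a first sample satisfying (6), $\widetilde m[g]$ has absolute bias at most $\beta+O(K^{-1})$ and variance at most $Ch\Gamma/N$.*

*Proof.* By Lemma 1, $\mathbb E(\widetilde m\mid\gamma)=\sum_{\bar a}s(\bar a)v(\bar a)\gamma(\bar a)$. The bias bound follows from (6) and $\sum|v|\le1$. For the variance,
$$
\mathbb E\,\mathrm{Var}(\widetilde m\mid\gamma)\le\frac1N\sum_{\bar a}sf\,\mathbb E\gamma^2\le\frac{C\Gamma}N,
\qquad
\mathrm{Var}\,\mathbb E(\widetilde m\mid\gamma)\le\Gamma\sum_{\bar a\notin\mathcal H}(sf)^2\le\frac{2h\Gamma}N .\qquad∎
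$$

To construct $g$, draw $N'\sim\mathrm{Poisson}(N/2)$ and use the first $N'$ calibration patients. The event $N'>N$ has vanishing probability, so we may analyse the estimator as if the calibration sample were infinite.

Let $Z(\bar a)$ count the survivors among these patients who received $\bar a$. The counts are independent Poisson variables with means $\lambda s(\bar a)$, where $\lambda=N/2^{K+1}\le1$ eventually. Write $\{1-Q(t)\}/t=\sum_{j<J}c_jt^j$, and set
$$
g(\bar a)=\sum_{j<J}c_j\lambda^{-j}(Z(\bar a))_j .
$$
Since $\mathbb E(Z)_j=(\lambda s)^j$, we have $|1-s\,\mathbb Eg|=|Q(s)|\le\varepsilon_J$. Also
$$
\mathbb E[(Z)_j^2]=(\lambda s)^j\,\mathbb E(Z+j)_j\le C\lambda^j,
$$
so we may take $\Gamma=C\lambda^{-(J-1)}$. Finally, $\alpha>(J-1)/J$ gives
$$
h\Gamma/N=2^{K\{(J-1)-J\alpha+o(1)\}}\to0 .
$$
Lemma 3 and (5) give (4), which completes the proof. ∎

### A.3 Proof of Theorem 2

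*The case $\alpha<1/2$.* The upper bound follows from Theorem 1. For the lower bound, use the construction in A.2 with $J=1$ and with no sequence declared crowded. The law of $\mathcal D$ still does not depend on the parameters.

Call patient $i$ a *follower* if $\bar A_i=A^j(\bar X_i)$ for some $j$. Let $F$ now be the event that a follower shares a sequence with another patient. For $i'\ne i$, the sequence $\bar A_{i'}$ is a function of $R$ and $\bar X_{i'}$, so it is independent of $\bar X_i$. Hence
$$
\mathbb P(F)\le\sum_{i\ne i'}\sum_j\mathbb P\{A^j(\bar X_i)=\bar A_{i'}\}=\sum_{i\ne i'}\frac{\mathbb P(\bar A_{i'}\in\Sigma)}\Lambda\le\frac{n^2}\Lambda\to0 .
$$

Outside $F$, each sequence has either one patient or no follower. In the first case, the calculation in A.2 applies. In the second, the data involve only $t_{\bar a}$, whose law does not depend on $\sigma$. Thus (2) and (3) hold, and the risk is at least $\varepsilon_1-o(1)$.

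*The case $\alpha>1/2$.* By discarding patients, assume $\alpha<1$. We prove (4) with $\beta=0$, changing only the calibration group.

Put $\rho=N/(h2^K)$. Before the trial, form a list $\mathcal B$ that contains each sequence independently with probability $\rho$. Give each calibration patient a uniform draw from $\mathcal B$, or $\mathbf 0$ if the list is empty. This design is pre-specified.

The weights $g(\bar a)=\mathbf 1\{\bar a\in\mathcal B\}/\{\rho s(\bar a)\}$ satisfy Lemma 3 with $\beta=0$ and $\Gamma=1/(\rho w^2)$. Here $h\Gamma/N=h^22^K/(wN)^2\to0$. These weights involve the unknown $s$, so we replace them by
$$
\widehat g(\bar a)=\frac{N\,\mathbf 1\{\bar a\in\mathcal B\}}{\rho\,|\mathcal B|\max\{Z(\bar a),1\}},
$$
where $Z(\bar a)$ counts survivors with sequence $\bar a$ among the $N$ calibration patients.

With probability tending to one, $1\le|\mathcal B|\le2N/h$. Given such a list, $Z(\bar a)$ is binomial with mean $Ns(\bar a)/|\mathcal B|\ge wh/2$ for each $\bar a\in\mathcal B$. By Chernoff's bound, $|\widehat g-g|\le2K^{-2}g$ for all sequences, except with probability at most $2^{K+1}e^{-wK^2/6}$. On this event,
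$$
|\widetilde m[\widehat g]-\widetilde m[g]|\le\frac{2}{K^2N}\sum_{i:\,S_{iK}=1}g(\bar A_i).
$$
By Lemma 1, the right side has expectation $2K^{-2}$. This proves (4) with $\beta=0$. ∎

### A.4 Proof of Theorem 3

*Upper bound.* Write $D=\mathbb P(\mathrm{AS})$. Condition on the number $n_x$ of replay-phase patients at level $x$, and put $s_0=s_x(\mathbf 0)$. Extend these patients to an infinite independent sequence, so that the cycles are i.i.d. Set $G=0$ if the first patient of a cycle dies. Lemma 1 and the moments of the geometric law give
$$
\mathbb E[GY]=\sum_{\bar a}v_x=m(x),\qquad\mathbb EG=\sum_{\bar a}f_x=1,\qquad\mathbb EG^2=\sum_{\bar a}f_x\frac{2-s_x}{s_x}\le\frac2{s_0}.
$$

Let $c=\lfloor n_x/4\rfloor$, and let $\widehat m(x)$ be the clipped mean of the first $c$ scores. Set it to zero if $c=0$ or if these cycles need more than $n_x$ patients. For $c\ge1$, the latter event requires the $c$ counts $G$ to sum to more than $3c$. By Chebyshev's inequality, this has probability at most $1/(2cs_0)$. Since $c\ge(n_x+1)/8$,
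$$
\mathbb E\big[|\widehat m(x)-m(x)|\,\big|\,n_x\big]\le\sqrt{\frac2{cs_0}}+\min\Big\{1,\frac1{2cs_0}\Big\}\le\frac9{\sqrt{(n_x+1)s_0}} .
$$
The final bound also holds when $c=0$.

For $B\sim\mathrm{Bin}(r,p)$ we have $\mathbb E(B+1)^{-1}\le1/\{(r+1)p\}$. Also $\omega(x)=\mathbb P(X_1=x)s_x(\mathbf 0)/D$. By Jensen's inequality, the sum in (5) has expectation at most
$$
9\sqrt{\frac2{nD}}\sum_x\sqrt{\omega(x)}\le9\sqrt{\frac{2d}{nD}} .
$$
Given $N_0$ survivors among the first $\lfloor n/2\rfloor$ patients, $\mathbb E\|\widehat\omega-\omega\|_1\le2\sqrt{d/(N_0+1)}$. The expectation of this bound is at most $2\sqrt{2d/(nD)}$. The result follows from $11\sqrt2<16$ and $D\ge w$.

*Lower bound.* Let all covariates be constant and let treatment have no effect. Patients survive with probability $w$. Independently, $Y\in\{\pm1\}$ has mean $\pm\delta$, where $\delta=\frac14\min\{1,(nw)^{-1/2}\}$. Under any design, the Kullback–Leibler divergence between the two data laws is
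$$
nw\,\delta\log\frac{1+\delta}{1-\delta}\le3nw\delta^2\le\frac3{16}.
$$
By Pinsker's inequality, their total variation distance is below $1/2$. The risk is therefore at least $\delta/2$. ∎

### A.5 Proof of Theorem 4

*Upper bounds.* Take estimators satisfying (4), write $V_j=V(\pi^j)$, and let $\Delta=\max_j(|\widehat V_j-V_j|-\beta)_+$. Then $\mathbb E\Delta\to0$. Let $q$ maximize $q\cdot\widehat V-\beta\|q\|_2^2$ over probability vectors, and select $\pi^j$ with probability $q_j$. Optimality in the direction of the $j$th vertex gives
$$
\widehat V_j-q\cdot\widehat V\le2\beta(q_j-\|q\|_2^2).
$$
For every $j$, it follows that
$$
\begin{aligned}
V_j-q\cdot V&=\sum_{l\ne j}q_l(V_j-V_l)\le\widehat V_j-q\cdot\widehat V+2(\beta+\Delta)(1-q_j)\\
&\le2\beta(1-\|q\|_2^2)+2\Delta\le2\beta(1-1/M)+2\Delta .
\end{aligned}
$$
This gives the upper bounds in (i) and (ii). For (iii), run the replay design on $\lfloor n/M\rfloor$ patients per candidate and select the largest estimate. The regret is at most $2\sum_j\mathbb E|\widehat V_j-V_j|=O(n^{-1/2})$.

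*Lower bounds.* The minimax regret is nonnegative, as a constant outcome shows. For the positive limits, use the priors of A.2 for (i) and those of A.3, with $J=1$, for (ii). Let $\mathbb E_j$ refer to the prior with $\sigma_j=1$ and all other signs $-1$. By (2),
$$
\mathbb E_j\max_lV(\pi^l)\ge\varepsilon_J-o(1).
$$

For $\bar a\in\Sigma_l$, let $\theta(\bar a)$ be the probability, over a new patient's covariates, that both $\widehat\pi$ and $\pi^l$ produce $\bar a$. It is determined by $\widehat\pi$ and is at most $1/\Lambda$. Put $\Theta_l=\sum_{\bar a\in\Sigma_l}\theta(\bar a)$ and $\Theta=\sum_l\Theta_l\le1$. Then
$$
V(\widehat\pi)=\sum_{\bar a\in\Sigma}\theta(\bar a)y_{\bar a}-(1-\Theta).
$$

Sequences that are crowded or occur in the trial have total $\theta$-mass at most $1/K+n/\Lambda=o(1)$. For every other $\bar a\in\Sigma_l$, the conditional mean of $y_{\bar a}$ given the data is $\sigma_l\varepsilon_J$. Therefore
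$$
\mathbb E_jV(\widehat\pi)=\mathbb E_j\big[\varepsilon_J(2\Theta_j-\Theta)-(1-\Theta)\big]+o(1).
$$
By (3), we may replace $\mathbb E_j$ on the right by $\mathbb E_1$. Averaging over $j$ gives
$$
\frac1M\sum_j\mathbb E_jV(\widehat\pi)=\mathbb E_1\Big[\Theta\,\varepsilon_J\Big(\frac2M-1\Big)-(1-\Theta)\Big]+o(1)\le\varepsilon_J\Big(\frac2M-1\Big)+o(1),
$$
because $\varepsilon_J(2/M-1)\ge-1$. The average regret is thus at least $2(1-1/M)\varepsilon_J-o(1)$. ∎

### A.6 Proof of Theorem 5

Put $\kappa=K-1$ and $a=(a_2,\dots,a_K)$. Measures and norms refer to the uniform law on $\{0,1\}^\kappa$.

*(i)* Let $b=\lfloor\sqrt\kappa\rfloor$. Draw $2^b$ independent uniform $b$-element sets of coordinates. Say that $a$ satisfies a set if it equals one throughout that set.

Suppose $\kappa/2\le|a|\le\kappa/2+\sqrt\kappa$. For large $\kappa$, the probability $u=(|a|)_b/(\kappa)_b$ that $a$ satisfies a given random set obeys
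$$
e^{-3}2^{-b}\le\Big(\frac{|a|-b}\kappa\Big)^b\le u\le\Big(\frac{|a|}\kappa\Big)^b\le e^22^{-b}.
$$
So $a$ satisfies exactly one set with probability $2^bu(1-u)^{2^b-1}\ge e^{-11}$. By the central limit theorem, such $a$ eventually have measure at least $1/3$.

Let $B_i$ be the block of points that satisfy only the $i$th set. By averaging, we can fix the sets so that the blocks have total measure $\eta\ge e^{-11}/3$. Each block has measure at most $2^{-b}$.

Draw $(t_i,y_i)$ independently from $\nu_\sigma$ with $J=1$. Let $s=w$ if no set is satisfied, $s=t_i$ on $B_i$, and $s=1$ otherwise, regardless of $a_1$. This function is monotone, because increasing $a$ can only add satisfied sets. Generate survival as in A.2. Let $Y^{\bar a}=y_i$ if $\bar a=(0,X_2,\dots,X_K)$ and $a\in B_i$, and let $Y^{\bar a}=0$ otherwise. Under the prior, $V(\pi)$ has mean $\sigma\eta\varepsilon_1$ and variance at most $2^{-b}$.

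Now apply the argument of A.3 with blocks in place of sequences. A follower shares a block with another patient with probability at most $n^22^{-b}\to0$. Outside this event, the conditional data laws for $\sigma=\pm1$ agree. The risk is therefore at least $\eta\varepsilon_1-o(1)$.

*(ii)* Regard $s$ as a function of $a$, with $a_1=0$. Expand $s=\sum_Tc_T\chi_T$, where $\chi_T(a)=\prod_{i\in T}(2a_i-1)$. Let $D_is$ be half the increase in $s$ when $a_i$ changes from $0$ to $1$. Monotonicity gives $0\le D_is\le1$. By Parseval's identity and the Cauchy–Schwarz inequality,
$$
\sum_T|T|c_T^2=\sum_i\mathbb E(D_is)^2\le\sum_i\mathbb E\,D_is=\sum_ic_{\{i\}}\le\sqrt\kappa .
$$

Give $\lfloor n/2\rfloor$ patients the sequence $(0,a)$, with $a$ drawn independently and uniformly. Put $r=\lfloor\log n/(2\log K)\rfloor$. For $|T|\le r$, estimate $c_T$ by the sample mean of $S_K\chi_T(a)$. There are at most $K^r\le\sqrt n$ such coefficients. Let $\widehat s$ be the resulting polynomial, clipped to $[w,1]$. Then
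$$
\mathbb E\|\widehat s-s\|_2^2\le\frac{\sqrt K}r+\frac{\sqrt n}{\lfloor n/2\rfloor}\to0 .
$$

Let the other patients follow $\pi$, and average $S_KY/\widehat s(\bar A)$ over them. Here $f$ is uniform. By Lemma 1, the conditional bias is at most $\|\widehat s-s\|_2/w$ in absolute value. The conditional variance is at most $2/(nw^2)$. Hence the risk tends to zero uniformly. ∎
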